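\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Learning with tree tensor networks by convex regularization:\\ oracle inequalities and the role of the design}
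\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity-based selection of tree tensor networks attains fast rates by minimizing a nonconvex criterion. Michel and Nouy raised the question of a convex alternative. We show that one exists when the law of the inputs is known up to constant factors, and that some such knowledge is necessary.

For any dictionary of $J$ bounded functions, we construct data-independent weights for which the weighted Lasso, under a sup-norm constraint, performs as well as the best function of the dictionary, with leading constant one and a remainder of order $\log(J)/n$. No condition is imposed on the Gram matrix. The result holds for i.i.d.\ samples and Lipschitz contrasts with strongly convex risk. In bounded least-squares regression and density estimation, it gives a single norm that competes with all trees, ranks, feature spaces and sparsity patterns, and that is near to minimax adaptive for bounded Besov functions.

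Conversely, when the design is arbitrary, every data-independent convex penalty has worst-case regression risk at least of order $\sqrt{C/n}/\log n$ on tensor trains with $C$ parameters, for $\log n\lesssim C\le n$. The risk remains at least of order $(C/n)^{3/4}$ if an oracle tunes the amplitude of the penalty. The results are statistical: the norm has exponentially many atoms, and no efficient algorithm is claimed.
\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer $f^\star$ of a risk $\Rc(f)=\E\gamma(f,Z)$, where $\gamma$ is a contrast and $Z$ is an input $X$ or a pair $(X,Y)$. The data are $n$ independent copies of $Z$. They define the empirical risk
\[
\widehat\Rc_n(f)=\frac1n\sum_{i=1}^n\gamma(f,Z_i),
\]
and an estimator is judged by its excess risk $\Ec(f)=\Rc(f)-\Rc(f^\star)$. The law $\nu$ of $X$ is called the design.

There are two classical ways to exploit structure in $f^\star$. Model selection \cite{BBM} minimizes $\widehat\Rc_n$ on each model $M_m$ of a collection and penalizes its number of parameters $C_m$. For bounded least squares, the estimation error then has the \emph{fast rate} $C_m/n$, up to logarithms. Convex regularization fixes a convex function $\pen$ before seeing the data and computes
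\begin{equation}\label{eq:rerm}
\hat f\in\arg\min_f\ \widehat\Rc_n(f)+\pen(f).
\end{equation}
Here the \emph{slow rate} $\sqrt{C_m/n}$ is easy to obtain, because a class and its convex hull have the same Rademacher complexity. Fast rates are known for particular structures, such as sparse vectors under restricted eigenvalue conditions and low-rank matrices \cite{BRT,Kol}.

In this paper we consider tree tensor networks. Michel and Nouy \cite{MN} proved fast rates for the selection of their trees, ranks, feature spaces and sparsity patterns, and deduced adaptivity to a wide range of smoothness classes. They singled out convex regularization as an alternative, and observed that the available regularizers do not extend to these models. Indeed, for tensors of order $d$, mode size $N$ and ranks $r$, the sum of nuclear norms of the mode unfoldings needs of order $rN^{d-1}$ Gaussian measurements \cite{MHWG}. The tensor nuclear norm does better for shallow formats \cite{YZ}. The max-type norms of \cite{GPY} give a sample size linear in $N$, but with a slow rate and a factor $r^{O(d)}$.

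Our first contribution is to show that convexity costs nothing in the rate when the design is comparable to a known measure $\mu$. Theorem~\ref{thm:main} states that a weighted Lasso is an optimal model selection procedure for an arbitrary finite dictionary, if its weights are suitably calibrated on $\mu$. For any collection of tree tensor networks we deduce a norm $\|\cdot\|_{\Mc}$ with the following property (Theorem~\ref{thm:ttn}). In least-squares regression with design $\mu$ and $|Y|\le R$, the minimizer of $\widehat\Rc_n(f)+48Rn^{-1/2}\|f\|_\Mc$ over $\|f\|_\infty\le R$ satisfies
\[
\E\,\Ec(\hat f)\le\inf_{m}\Big\{\inf_{f\in M_m}\Ec(f)+KR^2\,\frac{C_m\log(2|T_m|)\log(2n)+w_m}{n}\Big\}.
\]
Here $T_m$ is the tree of the model, $\sum_m e^{-w_m}\le1$, and $K$ denotes, throughout, an absolute constant whose value may change.

Our second contribution is a converse. Suppose that one convex penalty must serve for all designs. On a symmetric class of bounded functions that contains zero and has a common zero, it then does no better, up to logarithms, than the entropy rate of the convex hull (Corollary~\ref{cor:hull}). For tensor trains with $C$ parameters, $\log n\lesssim C\le n$, and designs $\mu/B\le\nu\le2\mu$, the best risk of a convex penalty, for the least favorable $\mu$, is
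\[
\min\big\{BC/n,\ \sqrt{C/n}\big\}
\]
up to logarithms (Theorem~\ref{thm:ttlower}). For $B\le(n/C)^{1/4}$, no tuning of the amplitude of the penalty removes the factor $B$.

The rate $\log(J)/n$ is the optimal rate of model selection aggregation \cite{Tsy}. It is attained without knowledge of the design by the procedures of \cite{Aud,LM,LR}, none of which has the form \eqref{eq:rerm}. The closest is $Q$-aggregation \cite{LR}. It solves a convex program, but the term it adds to the empirical risk is concave and depends on the data. What is new here is thus the form of the estimator, together with its limits. For the Lasso with standard weights, the guarantees valid for every dictionary give slow rates \cite{MM}. The lower bound of \cite{ZWJ} concerns coordinate-separable penalties and targets with at least two nonzero coefficients, whereas we compare with single atoms of a larger dictionary. Asymptotic lower bounds for general convex penalties, with Gaussian or rotationally invariant designs in the proportional regime, are given in \cite{CM,TYR}. The choice of a convex regularizer for a given model is studied for linear inverse problems in \cite{CRPW,TGV}.

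Two classical ideas enter the construction. The weights solve a variational problem modeled on Minkowski's construction of a polytope with prescribed facet areas; see \cite{Sch}, and \cite{HXZ} for a Gaussian version. The concentration step adapts Maurey's convex property $(\tau)$ \cite{Mau}, also developed for empirical processes in \cite{Sam}, to an offset Rademacher process in the sense of \cite{LRS}.

The paper is organized as follows. Section~\ref{sec:ttn} describes the model classes. Section~\ref{sec:cal} constructs the penalty, and Section~\ref{sec:oracle} gives the oracle inequalities and rates. Section~\ref{sec:lower} contains the lower bounds. The longer proofs are in the appendices.

\section{Tree tensor networks}\label{sec:ttn}

\subsection{Model classes and their complexity}

Let $\Xc=\Xc_1\times\dots\times\Xc_d$, with a measurable finite-dimensional feature map $\phi^i$ on each $\Xc_i$. A dimension partition tree $T$ has root $\{1,\dots,d\}$ and leaves $\{i\}$, and the children $S(\alpha)$ of an interior node $\alpha$ form a partition of $\alpha$. Given ranks $(r_\alpha)_{\alpha\in T}$, equal to one at the root, a tree tensor network $(v^\alpha)_{\alpha\in T}$ defines $\R^{r_\alpha}$-valued functions by
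\[
g^{\{i\}}(x)=v^{\{i\}}\big(\phi^i(x_i)\big),\qquad g^\alpha(x)=v^\alpha\big((g^{\alpha'}(x))_{\alpha'\in S(\alpha)}\big).
\]
The map $v^\alpha$ is linear at a leaf and multilinear at an interior node. The network represents the function at the root. A sparsity pattern specifies which entries of each $v^\alpha$ may be nonzero, and a network is full if all of them may.

A model $M_m$ is the set of functions obtained from a fixed tree $T_m$, with fixed features, ranks and pattern. Its complexity $C_m$ is the number of free entries. We put no bound on the parameters.

\subsection{Metric entropy of truncated networks}

Write $[f]=\max(-1,\min(f,1))$.

\begin{proposition}\label{prop:net}
For every probability measure $\mu$ on $\Xc$ and every $n\ge1$, the set $\{[f]:f\in M_m\}$ contains a $(2/n)$-net $\Dc_m$ for the norm of $L^1_\mu$, with
\[
\log|\Dc_m|\le KC_m\log(2|T_m|)\log(2n).
\]
\end{proposition}
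\begin{proof}
For fixed $x$, the value $f(x)$ is a polynomial of degree at most $|T_m|$ in $C_m$ parameters. Hence $M_m$ has pseudo-dimension $v\le2C_m\log_2(12|T_m|)$ by \cite[Theorem 8.3]{AB}; see also \cite{KR}. Truncation does not increase the pseudo-dimension \cite[Theorem 11.3]{AB}. By Haussler's bound \cite[Theorem 18.4]{AB}, a $[0,1]$-valued class of pseudo-dimension $v$ has $\delta$-packing number at most $e(v+1)(2e/\delta)^v$ in $L^1_\mu$. Rescale and take $\delta=1/n$.
\end{proof}

\subsection{Tensorized functions}\label{sec:tensorized}

On $[0,1)^d$, fix a base $b\ge2$ and a degree $k\ge0$. At resolution $L$, each coordinate is identified with its first $L$ digits and a remainder in $[0,1)$. The digits receive indicator features and the remainders receive polynomial features of degree at most $k$ \cite{AN,MN}. A tensor train is a network on a linear tree over these variables.

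Let $\Mc_\star$ be the collection of all such models, with any resolution, binary tree, ranks and sparsity pattern. We delete the output indices of a tensor that carry no free entry, which does not change the model. A model of complexity $c$ then has at most $c$ nodes and ranks at most $c$. Each of its free entries is specified by a node and at most three indices bounded by $\max(c,b,k+1)$. The number $\mathcal N_c$ of these models therefore satisfies $\log\mathcal N_c\le K_{b,k}\,c\log(2c)$. The weights
\begin{equation}\label{eq:wm}
w_m=C_m+\log\mathcal N_{C_m}
\end{equation}
satisfy $\sum_me^{-w_m}\le1$.

\section{Convex penalties calibrated on pure noise}\label{sec:cal}

In this section $\Xc$ is any measurable space, with a probability measure $\mu$. We fix bounded measurable functions $f_1,\dots,f_J$, numbers $w_j$ with $\sum_je^{-w_j}\le1$, and an integer $N\ge1$.

Let $W$ be the span of the $f_j$ in $L^2_\mu$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_\infty$ for the norm of $L^\infty_\mu$. For an orthonormal basis $(\varphi_l)$ of $W$, put $k_x=\sum_l\varphi_l(x)\varphi_l$, so that $\langle k_x,f\rangle=f(x)$ almost everywhere. The \emph{pure noise vector} is
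\[
S=\sum_{i=1}^N\varepsilon_ik_{X_i'}\in W,
\]
where the $X'_i$ have law $\mu$, the $\varepsilon_i$ are uniform signs, and all are independent.

\subsection{Choice of the weights}

Weights $p_j\ge0$ define the penalty $|\theta|_p=\sum_jp_j|\theta_j|$ on the coefficients of $f_\theta=\sum_j\theta_jf_j$. They also define a polytope and its faces,
\[
P=\{z\in W:|\langle z,f_l\rangle|\le p_l\text{ for all }l\},\qquad P_j=\{z\in P:\langle z,f_j\rangle=p_j\}.
\]
If $P_j$ is nonempty, let $\psi_j(h)=\max_{z\in P_j}\langle z,h\rangle$. The definitions give
\begin{equation}\label{eq:subgrad}
|\theta|_p-tp_j\ge\psi_j(f_\theta-tf_j)\qquad(\theta\in\R^J,\ t\ge0).
\end{equation}
A large face $P_j$ thus means that the penalty resists many departures from $f_j$. The next result makes all faces large at the same time, as seen by the noise.

\begin{proposition}\label{prop:cal}
There are weights $p_j\ge0$, positive when $f_j\ne0$ in $L^2_\mu$, such that every $P_j$ is nonempty and
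\[
\E\exp\Big(-\tfrac12\dist\big(2S/\sqrt N,P_j\big)^2\Big)\ge e^{-4-3w_j/2}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:cal}. \end{proof}

We say that such weights are \emph{calibrated on $(\mu,N)$}.

\subsection{A concentration inequality}

Proposition~\ref{prop:cal} only places the noise near $P_j$ on an event of small probability. We need a statement about typical noise. For a finite convex function $F$ on $W$ and $t>0$, let
\[
Q_tF(y)=\min_z\Big\{F(z)+\frac{\|y-z\|^2}{4t}\Big\}.
\]
This Moreau envelope is convex and at most $F$, and $Q_sQ_t=Q_{s+t}$.

\begin{lemma}\label{lem:tau}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ centered vectors in $W$ with $\E\langle\xi_1,u\rangle^2\le\|u\|^2$ for all $u$. Suppose that $\|\xi_1\|_\circ\le1/30$ almost surely, for some seminorm $\|\cdot\|_\circ$. Let $F$ be convex and $1$-Lipschitz for $\|\cdot\|_\circ$. Then $S_N=\xi_1+\dots+\xi_N$ satisfies
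\[
\E\,e^{Q_{40N}F(S_N)}\ \E\,e^{-F(2S_N)}\le1.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:tau}. \end{proof}

The dilation of the noise by two accounts for functions that have small $L^2_\mu$ norm and yet are large at the sample points. Such functions can lie in the convex hull of a dictionary.

\begin{proposition}\label{prop:offset}
For weights calibrated on $(\mu,N)$ and every $j$,
\[
\E\exp\Big(\sup_{u\in W,\ \|u\|_\infty\le1/30}\big\{\langle S,u\rangle-\sqrt N\psi_j(u)-41N\|u\|^2\big\}\Big)\le e^{4+3w_j/2}.
\]
\end{proposition}
\begin{proof}
Let $U=\{u\in W:\|u\|_\infty\le1/30\}$ and $\|y\|_\circ=\max_{u\in U}\langle y,u\rangle$. The vectors $\varepsilon_ik_{X_i'}$ satisfy the assumptions of Lemma~\ref{lem:tau}. The function
\[
F(y)=\max_{u\in U}\{\langle y,u\rangle-\sqrt N\psi_j(u)\}
\]
is convex and $1$-Lipschitz for $\|\cdot\|_\circ$, and so is $Q_{N/2}F$. Since $F\le0$ on $\sqrt NP_j$, we have $Q_{N/2}F(2S)\le\frac12\dist(2S/\sqrt N,P_j)^2$. Lemma~\ref{lem:tau}, applied to $Q_{N/2}F$, and Proposition~\ref{prop:cal} give $\E e^{Q_{41N}F(S)}\le e^{4+3w_j/2}$. Finally, $Q_tF(y)\ge\langle y,u\rangle-\sqrt N\psi_j(u)-t\|u\|^2$ for each $u\in U$.
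\end{proof}

\section{Oracle inequalities and minimax adaptivity}\label{sec:oracle}

\subsection{Oracle inequality for a weighted Lasso}

Fix $R>0$ and a convex set $\Theta\subset\R^J$ on which $\|f_\theta\|_\infty\le R$.

\begin{assumption}[Dominated design]\label{ass:design}
The design satisfies $\nu\le\beta\mu$ for a known integer $\beta\ge1$.
\end{assumption}

\begin{assumption}[Lipschitz contrast, strongly convex risk]\label{ass:contrast}
The contrast has the form $\gamma(f,Z)=\ell(Z,f(X))+\Gamma(f)$, where $\Gamma$ is deterministic and $\ell(Z,\cdot)$ is almost surely $\Lc$-Lipschitz on $[-R,R]$. For some $\kappa>0$ and all $f,g\in\{f_\theta:\theta\in\Theta\}$, the risk is finite and
\[
\Rc\Big(\frac{f+g}2\Big)\le\frac{\Rc(f)+\Rc(g)}2-\frac\kappa4\|f-g\|^2.
\]
\end{assumption}

\begin{example}[Bounded regression]\label{ex:reg}
Let $\gamma(f,Z)=(Y-f(X))^2$, with $|Y|\le R$ and $\mu/B\le\nu\le\beta\mu$. Then $\Ec(f)=\|f-f^\star\|_\nu^2$, where $\|\cdot\|_\nu$ is the norm of $L^2_\nu$. The assumptions hold with $\Lc=4R$ and $\kappa=1/B$.
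\end{example}

\begin{example}[Density estimation]\label{ex:dens}
Let $X$ have density $f^\star\le R$ with respect to $\mu$, and let $\gamma(f,X)=\|f\|^2-2f(X)$. Then $\Ec(f)=\|f-f^\star\|^2$. The assumptions hold with $\beta=\lceil R\rceil$, $\Lc=2$ and $\kappa=1$.
\end{example}

\begin{example}[Logistic regression]
For $\gamma(f,Z)=\log(1+e^{-Yf(X)})$, with $Y=\pm1$ and $\nu=\mu$, the assumptions hold with $\beta=\Lc=1$ and $\kappa=e^{-R}/8$.
\end{example}

Let $e_1,\dots,e_J$ be the canonical basis of $\R^J$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:design} and \ref{ass:contrast}, let $p$ be calibrated on $(\mu,\beta n)$. Let $\hat f=f_{\hat\theta}$, where $\hat\theta$ is a measurable minimizer over $\Theta$ of
\begin{equation}\label{eq:lasso}
\widehat\Rc_n(f_\theta)+12\Lc\sqrt{\beta/n}\ \sum_{j=1}^Jp_j|\theta_j|.
\end{equation}
Put $\tau=12000\,(\Lc R+\beta\Lc^2/\kappa)$. Then, whenever $t\ge0$ and $te_j\in\Theta$,
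\begin{equation}\label{eq:expmoment}
\E\exp\Big(\frac n\tau\big(\Rc(\hat f)-\Rc(tf_j)\big)\Big)\le e^{4+3w_j/2}.
\end{equation}
Consequently, for every $s>0$, with probability at least $1-e^{-s}$,
\[
\Ec(\hat f)\le\inf_{j,\ t\ge0:\ te_j\in\Theta}\Big\{\Ec(tf_j)+\frac{\tau}{n}\Big(\frac32w_j+4+s\Big)\Big\}.
\]
The same bound holds for $\E\,\Ec(\hat f)$ with $s=0$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The choice $w_j=\log J$ gives the optimal rate of model selection aggregation. Apart from $\beta n$, the weights $p_j$ depend only on the dictionary, the $w_j$ and $\mu$. We have not optimized the constants.

\subsection{A norm for tree tensor networks}

Let $(M_m)_{m\in\Mc}$ be a countable collection of tree tensor networks, with $\sum_me^{-w_m}\le1$. Take as dictionary the disjoint union of the nets $\Dc_m$ of Proposition~\ref{prop:net}, over the finitely many $m$ with $w_m\le n$. Give each $f_j\in\Dc_m$ the number $w_j=w_m+\log|\Dc_m|$, calibrate $p$ on $(\mu,\beta n)$, and define
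\[
\|f\|_\Mc=\min\Big\{\sum_jp_j|\theta_j|:\ f=\sum_j\theta_jf_j\Big\},\qquad f\in W.
\]
This is a norm on $W$. It has the form of the tensor nuclear norm, with truncated networks in place of rank-one tensors and calibrated weights in place of Euclidean norms.

\begin{theorem}\label{thm:ttn}
In the setting of Example~\ref{ex:reg}, let $\hat f$ minimize $\widehat\Rc_n(f)+12\Lc\sqrt{\beta/n}\,\|f\|_\Mc$ over $\{f\in W:\|f\|_\infty\le R\}$. Then
\[
\E\,\Ec(\hat f)\le\inf_{m\in\Mc}\Big\{\inf_{f\in M_m}\Ec(f)+K\beta BR^2\,\frac{C_m\log(2|T_m|)\log(2n)+w_m}{n}\Big\}.
\]
In the setting of Example~\ref{ex:dens}, the same bound holds without the factor $\beta B$.
\end{theorem}
\begin{proof}
This estimator is \eqref{eq:lasso} with $\Theta=\{\theta:\|f_\theta\|_\infty\le R\}$. Since $\Ec(\hat f)\le4R^2$, the bound is trivial for models with $w_m>n$.

Let $w_m\le n$ and $f\in M_m$. Then $f/R\in M_m$, and $\Ec(R[f/R])\le\Ec(f)$ because $|f^\star|\le R$. Choose $f_j\in\Dc_m$ within $2/n$ of $[f/R]$ in $L^1_\mu$. In regression,
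\[
\Ec(Rf_j)\le\Ec(f)+8\beta R^2/n,
\]
and in density estimation this holds without $\beta$. Apply Theorem~\ref{thm:main} with $t=R$. We have $\tau\le K\beta BR^2$ in regression. In density estimation $R\ge1$, so that $\tau\le KR^2$.
\end{proof}

This is a convex counterpart of the least-squares oracle inequality of \cite{MN}, with leading constant one and with no bound on the parameters of the competing networks.

\begin{remark}\label{rem:entropy}
The proof uses only the entropy of the models and their invariance under scaling. It therefore applies as well to tensor networks with loops and to sparse linear models. Likewise, let a class of functions bounded by one have a $\delta$-net in $L^2_\mu$ of cardinality at most $e^{n\delta^2}$, with $n\delta^2\ge1$. Using the truncated net as dictionary gives regression risk at most $K\delta^2$ on that class, for design $\mu$ and $|Y|\le1$.
\end{remark}

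\begin{remark}
The estimator is a linear combination of truncated networks, and need not be a network of small complexity. The dictionary is exponentially large, so convexity does not provide an efficient algorithm.
\end{remark}

\subsection{Rates for smoothness classes}

\begin{corollary}\label{cor:rates}
Let $\mu$ be uniform on $[0,1)^d$, and use the collection $\Mc_\star$ with the weights \eqref{eq:wm}. In either setting of Theorem~\ref{thm:ttn}, suppose that networks of complexity at most $c$ approximate $f^\star$ in $L^2_\mu$ with error $O(c^{-a})$, for some $a>0$. Then
\[
\E\,\Ec(\hat f)=O\Big(\big(n^{-1}\log^2n\big)^{2a/(2a+1)}\Big).
\]
\end{corollary}
\begin{proof}
For $c\le n$, the bound of Theorem~\ref{thm:ttn} is $O(c^{-2a}+cn^{-1}\log^2n)$. Take $c$ of order $(n/\log^2n)^{1/(2a+1)}$.
\end{proof}

The hypothesis is known to hold, already with sparse tensor trains, for Besov spaces with smoothness $s$, integrability $\pi$ and secondary index $q\le\pi$; see \cite[Theorems 6.6 and 6.8]{AN} as used in \cite{MN}.
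\begin{itemize}
\item For isotropic smoothness $s>d(1/\pi-1/2)_+$, it holds for every $a<s/d$.
\item The same is true for anisotropic smoothness, with $s$ the harmonic mean of the directional orders.
\item For mixed dominating smoothness $s>(1/\pi-1/2)_+$, it holds for every $a<s$.
\end{itemize}
For bounded targets, one convex program therefore comes arbitrarily close to the minimax exponents $2s/(2s+d)$ and $2s/(2s+1)$, without knowledge of the type or the order of smoothness.

\subsection{Calibration on unlabeled inputs}

In regression, unlabeled inputs can replace knowledge of the design.

\begin{corollary}\label{cor:unlabeled}
Consider least-squares regression with an arbitrary design, $|Y|\le R$, and $|f_j|\le R$ everywhere. Suppose that $n'\ge n$ i.i.d.\ inputs are observed, the first $n$ with their labels. Let $\nu'$ be their empirical measure, and calibrate $p$ on $(\nu',n)$, measurably in $\nu'$. Use \eqref{eq:lasso} with $\beta=1$ and with $\Theta$ the simplex. Then
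\[
\E\,\Ec(\hat f)\le\min_j\Big\{\Ec(f_j)+KR^2\frac{w_j+1}n\Big\}+KR^2\Big(\frac{n^2}{n'}+\sqrt{\frac{\log(2J)}{n'}}\Big).
\]
\end{corollary}
\begin{proof}
By exchangeability, we may draw the labeled indices uniformly without replacement. Drawing them with replacement, with conditionally independent labels, changes the law by at most $n^2/n'$ in total variation. Given the $n'$ inputs, the sample is then i.i.d.\ with design $\nu'$, and Theorem~\ref{thm:main} applies in $L^2_{\nu'}$. To return to $\nu$, use the standard consequence of symmetrization and contraction
\[
\E\sup_{\theta\in\Theta}\big|\|f_\theta-f^\star\|_{\nu'}^2-\|f_\theta-f^\star\|_\nu^2\big|\le KR^2\sqrt{\log(2J)/n'}.\qedhere
\]
\end{proof}

\section{Lower bounds when the design is unknown}\label{sec:lower}

We now consider least-squares regression with $|Y|\le1$, on a space whose points are measurable. A \emph{convex penalty} is a convex map from a vector space of functions on $\Xc$ to $\R\cup\{+\infty\}$, not identically $+\infty$. It may depend on $n$ and on the class of targets, but not on the data. We assume that the minimizers under discussion exist, and allow any choice among them. By the \emph{risk} of $\hat f$ we mean $\E\|\hat f-f^\star\|_\nu^2$.

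Let $A_0\subset\Xc$ have $D\le n$ points, and put $\epsilon=\sqrt{D/n}$. We say that a class $\Fc$ \emph{fills} $A_0$ if the restriction of $\conv\Fc$ to $A_0$ contains the cube $[-\epsilon,\epsilon]^{A_0}$.

\subsection{Fixed penalties and the convex hull}

\begin{theorem}\label{thm:fixed}
Let $\Fc$ be a class of functions that are bounded by $A\le1$ and vanish at a point $x_0$. Suppose that $0\in\Fc$ and that $\Fc$ fills a set $A_0$ of $D$ points. Let $I$ be an integer with $2^I\ge80A^2/\epsilon^2$, and put
\[
\nu_i=(1-2^{-i})\delta_{x_0}+2^{-i}\,\mathrm{Unif}(A_0),\qquad1\le i\le I.
\]
For every convex penalty, the supremum of the risk of \eqref{eq:rerm}, over the laws with one of these designs and with $f^\star\in\Fc$, is at least
\[
\frac{D}{40(I+82)\,n}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

\begin{corollary}\label{cor:hull}
Let $\Fc=-\Fc$ be a class of measurable functions that are bounded by one and have a common zero, with $0\in\Fc$. Suppose that one convex penalty has risk at most $\rho$ for all laws with $f^\star\in\Fc$. Then, for every design $\nu$, the class $\conv\Fc$ has a $\delta$-net in $L^2_\nu$ of cardinality at most $e^{n\delta^2}$, where
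\[
\delta^2=K(\rho+1/n)\log^2(2n).
\]
\end{corollary}
\begin{proof} See Appendix~\ref{app:hull}. \end{proof}

By Remark~\ref{rem:entropy}, the whole convex hull can then be estimated, under any given design, at the rate $\rho+1/n$ up to logarithms. A penalty calibrated on the design, in contrast, pays only for the entropy of $\Fc$.

\subsection{Penalties with a tuned amplitude}

In practice the amplitude of a penalty is chosen from the data, for instance by cross-validation. Call $\hat f$ a \emph{tuned estimator} if it has finite penalty and minimizes $\widehat\Rc_n+\hat\lambda\pen$ on the domain of $\pen$, for some random $\hat\lambda\ge0$. We allow $\hat\lambda$ to depend on the sample and on the true law of $(X,Y)$.

\begin{theorem}\label{thm:tuned}
Let $A_1,A_2$ be disjoint sets of $D$ points each. For $a=1,2$, let $\Fc_a$ be a finite class that fills $A_a$, and whose members are bounded by $A\le1$ and vanish on $A_{3-a}$. Put $\eta=\epsilon/(2A)$ and
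\[
\nu_a=\eta\,\mathrm{Unif}(A_a)+(1-\eta)\,\mathrm{Unif}(A_{3-a}).
\]
For every convex penalty and every tuned estimator, there are $a\in\{1,2\}$ and a law with design $\nu_a$ and $f^\star\in\Fc_a$ under which the risk is at least $10^{-4}\eta D/n$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:tuned}. \end{proof}

\subsection{The price of convexity for tensor trains}

We consider piecewise constant functions on $[0,1)$, tensorized in base two.

\begin{theorem}\label{thm:ttlower}
There are absolute constants $K,c>0$ with the following property. Let $B\ge128$ and $K\log(2n)\le C\le n$. In each case below, there is a probability measure $\mu$ on $[0,1)$ for which the stated bound holds for every convex penalty. The worst case is over designs $\mu/B\le\nu\le2\mu$ and targets that are full tensor trains of complexity at most $C$.
\begin{enumerate}
\item[(i)] The worst-case risk of \eqref{eq:rerm} is at least
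$\displaystyle\frac c{\log(2n)}\min\Big\{\frac{BC}n,\Big(\frac Cn\Big)^{1/2}\Big\}$.
\item[(ii)] The worst-case risk of any tuned estimator is at least
$\displaystyle c\min\Big\{\frac{BC}n,\Big(\frac Cn\Big)^{3/4}\Big\}$.
\end{enumerate}
In both cases, a fixed set of at most $e^{KC}$ targets suffices.
\end{theorem}
\begin{proof} See Appendix~\ref{app:ttlower}. \end{proof}

Part (i) is sharp up to logarithms. Theorem~\ref{thm:ttn} gives the upper bound $KBC\log^2(2n)/n$. Least squares on the convex hull of the nets $\Dc_m$ with $C_m\le C$ gives $K\log(2n)\sqrt{C/n}$, by the usual Rademacher bound.

Part (ii) shows that, for $B\le(n/C)^{1/4}$, the remainder $B\log(J)/n$ of Theorem~\ref{thm:main} is optimal up to an absolute constant among all tuned convex penalties. Nonconvex least squares over the same finite set of targets has risk $O(C/n)$ under every design.

We do not know whether the exponent $3/4$ is sharp. The lower bounds do not cover penalties whose shape depends on the observed inputs, such as that of Corollary~\ref{cor:unlabeled}.

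\begin{thebibliography}{99}\small

\bibitem{AN} M. Ali and A. Nouy. Approximation with tensor networks. Part III: Multivariate approximation. arXiv:2101.11932, 2021.
\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
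\bibitem{GPY} N. Ghadermarzy, Y. Plan and \"O. Y{\i}lmaz. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965, 2017.
\bibitem{HXZ} Y. Huang, D. Xi and Y. Zhao. The Minkowski problem in Gaussian probability space. \emph{Adv. Math.} 385, 2021.
\bibitem{KR} B. Khavari and G. Rabusseau. Lower and upper bounds on the pseudo-dimension of tensor network models. \emph{NeurIPS}, 2021.
\bibitem{Kol} V. Koltchinskii. \emph{Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems}. Springer, 2011.
\bibitem{LM} G. Lecu\'e and S. Mendelson. Aggregation via empirical risk minimization. \emph{Probab. Theory Related Fields} 145, 2009.
\bibitem{LR} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42, 2014.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
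\bibitem{MM} P. Massart and C. Meynet. The Lasso as an $\ell_1$-ball model selection procedure. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.
\bibitem{MV} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.
\bibitem{MN} B. Michel and A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. arXiv:2007.01165, 2020.
\bibitem{MHWG} C. Mu, B. Huang, J. Wright and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. \emph{ICML}, 2014.
\bibitem{Sam} P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43, 2007.
\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
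\bibitem{TYR} B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
\bibitem{TGV} Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. \emph{Inf. Inference} 13, 2024.
\bibitem{Tsy} A. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{YZ} M. Yuan and C.-H. Zhang. On tensor completion via nuclear norm minimization. \emph{Found. Comput. Math.} 16, 2016.
\bibitem{ZWJ} Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 2017.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:cal}}

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

We may assume that $W\neq\{0\}$. Let $\zeta=2S/\sqrt N$, and let $G$ be an independent standard Gaussian vector in $W$. The vector $\zeta+G$ is symmetric, has a density, and has covariance $5\,\mathrm{Id}$.

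Let $E\subset W$ be nonempty, closed and convex, and let $z_0$ be the projection of $y$ onto $E$. For $z\in E$ we have $\|z-y\|^2\ge\|z-z_0\|^2+\|z_0-y\|^2$. Integrating the Gaussian density gives
\begin{equation}\label{eq:shift}
\Pb(y+G\in E)\le e^{-\dist(y,E)^2/2}\,\Pb(z_0+G\in E).
\end{equation}

\emph{The variational problem.} For the indices with $f_j\ne0$, put $u_j=f_j/\|f_j\|$ and $c_j=e^{-3w_j/2}$. For a vector $q$ with nonnegative entries, define
\[
P(q)=\{z:|\langle z,u_j\rangle|\le q_j\text{ for all }j\},\qquad V(q)=\Pb\big(\zeta+G\in P(q)\big),
\]
and $\Psi(q)=V(q)\exp(-\sum_jc_jq_j)$. The function $\Psi$ is continuous. It vanishes when some $q_j=0$, and tends to zero at infinity.

At $q_j=\sqrt{10}\,e^{w_j/2}$, Chebyshev's inequality gives $V\ge1/2$, and $\sum_jc_jq_j\le\sqrt{10}$. Hence $\sup\Psi\ge e^{-\sqrt{10}}/2>e^{-4}$. Fix a maximizer $q$. Its entries are positive and $V(q)\ge e^{-4}$. Set $p_j=q_j\|f_j\|$, so that $P=P(q)$. This polytope is compact because the $u_j$ span $W$.

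\emph{The faces.} For $0<t<q_j$, the inequality $\Psi(q-te_j)\le\Psi(q)$ gives
\[
V(q)-V(q-te_j)\ge e^{-4}(1-e^{-c_jt}).
\]
By symmetry, the left side is at most $2\Pb(\zeta+G\in E_t)$, where $E_t=\{z\in P:\langle z,u_j\rangle\ge q_j-t\}$. In particular, $E_t$ is nonempty. It lies in a slab of width $t$, and every such slab has standard Gaussian measure at most $t/2$. Applying \eqref{eq:shift} conditionally on $\zeta$, we obtain
\[
e^{-4}(1-e^{-c_jt})\le t\ \E\,e^{-\dist(\zeta,E_t)^2/2}.
\]
As $t\downarrow0$, the compact sets $E_t$ decrease to $P_j$. Thus $P_j$ is nonempty and $\dist(\zeta,E_t)\to\dist(\zeta,P_j)$. Divide by $t$ and use dominated convergence.

If $f_j=0$, set $p_j=0$. Then $P_j=P$, and the claim follows from \eqref{eq:shift} and $V(q)\ge e^{-4}$. \qed

\subsection{Proof of Lemma~\ref{lem:tau}}\label{app:tau}

Let $\mathcal C$ be the class of convex functions that are $1$-Lipschitz for $\|\cdot\|_\circ$. It is stable under translations and under $Q_t$.

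\emph{The case $N=1$.} Write $\xi=\xi_1$ and $H=Q_{40}F$. Adding a constant to $F$ does not change the product, so we assume that $H(0)=0$. Let $z_0$ attain the minimum defining $H(0)$, and put $u=-z_0/80$. Then $u$ is a subgradient of $F$ at $z_0$ and of $H$ at $0$. Moreover $F(z_0)=-40\|u\|^2$. Therefore
\begin{equation}\label{eq:affine}
F(y)\ge F(z_0)+\langle u,y-z_0\rangle=\langle u,y\rangle+40\|u\|^2.
\end{equation}

Let $a=\langle u,\xi\rangle$ and $b=H(\xi)-a$. Then $\E a=0$, $\E a^2\le\|u\|^2$, $|a|\le1/30$ and $0\le b\le1/15$. By convexity, $F(2\xi)\ge H(2\xi)\ge2a+2b$. Averaging this bound and \eqref{eq:affine} with weights $3/4$ and $1/4$ gives
\[
F(2\xi)\ge2a+\tfrac32b+10\|u\|^2.
\]
Now use $e^s\le1+s+s^2$ for $|s|\le1$, together with $b^2\le b/15$:
\begin{align*}
\log\E e^{H(\xi)}&\le\E b+2\E a^2+2\E b^2\le2\|u\|^2+\tfrac{17}{15}\E b,\\
\log\E e^{-F(2\xi)}&\le-10\|u\|^2-\tfrac32\E b+8\E a^2+\tfrac92\E b^2\le-2\|u\|^2-\tfrac65\E b.
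\end{align*}
The sum of the right sides is nonpositive.

\emph{Induction.} Suppose that the lemma holds for $N-1\ge1$, and put
\[
\Phi(y)=\log\E\exp\big(Q_{40(N-1)}F(y+S_{N-1})\big).
\]
By H\"older's inequality $\Phi$ is convex, and so $\Phi\in\mathcal C$. The induction hypothesis for $F(y+\cdot)$ gives $e^{-\Phi(y)}\ge\E e^{-F(y+2S_{N-1})}$. For every $z$,
\[
Q_{40N}F(y+S_{N-1})\le Q_{40(N-1)}F(z+S_{N-1})+\|y-z\|^2/160.
\]
Hence $\log\E e^{Q_{40N}F(y+S_{N-1})}\le Q_{40}\Phi(y)$. The case $N=1$, applied to $\Phi$, now yields
\[
\E e^{Q_{40N}F(S_N)}\le\E e^{Q_{40}\Phi(\xi_N)}\le\frac1{\E e^{-\Phi(2\xi_N)}}\le\frac1{\E e^{-F(2S_N)}}.
\]
\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $N=\beta n$, $\lambda=12\Lc\sqrt N/n$ and $g=tf_j$. Let $\mathcal H=\{f_\theta-g:\theta\in\Theta\}$. Its elements are bounded by $2R$.

\emph{Step 1: reduction to an offset process.} Let $h=\hat f-g$. Compare $\hat\theta$ with $(\hat\theta+te_j)/2\in\Theta$. Convexity of the penalty and \eqref{eq:subgrad} give
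\[
\widehat\Rc_n(g+h)-\widehat\Rc_n(g+h/2)\le-\tfrac\lambda2\big(|\hat\theta|_p-tp_j\big)\le-\tfrac\lambda2\psi_j(h).
\]
Assumption~\ref{ass:contrast} gives
\[
\Rc(g+h)-\Rc(g+h/2)\ge\tfrac12\big(\Rc(\hat f)-\Rc(g)\big)+\tfrac\kappa4\|h\|^2.
\]
For $h\in\mathcal H$, define
\[
m_h(Z)=2\ell\big(Z,(g+h)(X)\big)-2\ell\big(Z,(g+h/2)(X)\big),\qquad c(h)=12\Lc\sqrt N\psi_j(h)+\tfrac{n\kappa}2\|h\|^2.
\]
The term $\Gamma$ cancels in $\Rc-\widehat\Rc_n$, so the two inequalities imply
\begin{equation}\label{eq:basic}
n\big(\Rc(\hat f)-\Rc(g)\big)\le\sup_{h\in\mathcal H}\Big\{\sum_{i=1}^n\big(\E m_h(Z)-m_h(Z_i)\big)-c(h)\Big\}.
\end{equation}

\emph{Step 2: symmetrization and contraction.} Let $\mathsf M$ be the left side of \eqref{eq:expmoment}. Introduce an independent sample and random signs in \eqref{eq:basic}, and use Jensen's inequality. This gives
\[
\mathsf M\le\E\exp\Big(\frac1\tau\sup_{h\in\mathcal H}\Big\{2\sum_i\varepsilon_im_h(Z_i)-c(h)\Big\}\Big).
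\]
We use the following inequality, established in the proof of \cite[Theorem 4.12]{LT}. If $E\subset\R^2$ is bounded, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $\Phi$ is convex and increasing, then
\[
\E\,\Phi\Big(\sup_{(a,b)\in E}\{a+\varepsilon\varphi(b)\}\Big)\le\E\,\Phi\Big(\sup_{(a,b)\in E}\{a+\varepsilon b\}\Big).
\]
Given $Z_i$, the number $m_h(Z_i)$ is a $3\Lc$-Lipschitz function of $h(X_i)$ that vanishes at zero. Apply the inequality to each sign in turn. With $S_\nu=\sum_{i\le n}\varepsilon_ik_{X_i}$, we get
\begin{equation}\label{eq:contracted}
\mathsf M\le\E\exp\Big(\frac1\tau\sup_{h\in\mathcal H}\{6\Lc\langle S_\nu,h\rangle-c(h)\}\Big).
\end{equation}

\emph{Step 3: change of design.} We claim that $\E\Phi(S_\nu)\le\E\Phi(2S)$ for every finite convex function $\Phi$ on $W$.

Split the $N$ pairs that define $S$ into $n$ groups of size $\beta$. Mark each pair independently, with probability $\beta^{-1}(d\nu/d\mu)(X'_i)$. A group contains a marked pair with probability $\omega=1-(1-1/\beta)^\beta\ge1/2$. In each group, select the first marked pair. If there is none, select a fresh uniform sign and a fresh input of law $\nu$.

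The selected pairs are i.i.d., each consisting of a uniform sign and an independent input of law $\nu$. Each is independent of the event that its group contains a mark. We use them to realize $S_\nu$. The unselected signs are conditionally centered, so
\[
\E[S\mid\text{selected pairs}]=\omega S_\nu.
\]
By Jensen's inequality, $\E\Phi(2\omega S_\nu)\le\E\Phi(2S)$. The function $a\mapsto\E\Phi(aS_\nu)$ is convex and even, hence nondecreasing on $[0,\infty)$. Since $2\omega\ge1$, the claim follows.

\emph{Step 4: conclusion.} Apply Step 3 to \eqref{eq:contracted}, and substitute $u=12\Lc h/\tau$:
\[
\mathsf M\le\E\exp\Big(\sup_{u\in(12\Lc/\tau)\mathcal H}\Big\{\langle S,u\rangle-\sqrt N\psi_j(u)-\frac{n\kappa\tau}{288\Lc^2}\|u\|^2\Big\}\Big).
\]
Here $\|u\|_\infty\le24\Lc R/\tau\le1/30$ and $n\kappa\tau/(288\Lc^2)\ge41N$. Proposition~\ref{prop:offset} proves \eqref{eq:expmoment}.

The remaining statements follow from Markov's and Jensen's inequalities. The infimum in them is deterministic, so no union bound is needed. \qed

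\section{Proofs of Section~\ref{sec:lower}}

We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, normalized by $1/n$.

\subsection{Noise on a finite set}

\begin{lemma}\label{lem:noise}
Let $\nu$ give mass $\omega/D$ to each point of a set $A_0$ of size $D\le n$, where $1/2\le\omega\le1$. Let $\xi_i=\varepsilon_i\mathbf 1\{X_i\in A_0\}$, with independent uniform signs $\varepsilon_i$. For $x\in A_0$, put $\Sigma_x=\sum_{i:X_i=x}\xi_i$, and let $\sigma_x$ be its sign, with ties broken by independent fair coins. Then the following hold.
\begin{enumerate}
\item[(a)] The vector $\sigma$ is independent of $(X_1,\dots,X_n)$.
\item[(b)] Every random function $v$ satisfies $\E|\langle\xi,v\rangle_n|\le\epsilon\,(\E\|v\|_\nu^2)^{1/2}$.
\item[(c)] The variable $U=n^{-1}\sum_x|\Sigma_x|$ satisfies $\E U\ge\epsilon/\sqrt{10}$ and $\E U^2\le\epsilon^2$.
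\end{enumerate}
\end{lemma}
\begin{proof}
Given the inputs, the $\sigma_x$ are independent uniform signs. This proves (a).

We have $\E\sum_x\Sigma_x^2=\omega n$ and $\sum_{x\in A_0}v(x)^2\le D\|v\|_\nu^2/\omega$. The Cauchy--Schwarz inequality gives (b) and the bound on $\E U^2$.

Finally, let $s=\E\Sigma_x^2=\omega n/D\ge1/2$. Then $\E\Sigma_x^4\le s+3s^2\le5s^2$. By H\"older's inequality, $\E|\Sigma_x|\ge s^{3/2}/(\E\Sigma_x^4)^{1/2}\ge\sqrt{s/5}$. Sum over $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $\rho$ be the supremum of the risks, which we may assume finite. For $f\in\Fc$, let $\hat f_{i,f}$ be the estimator when $X\sim\nu_i$ and $Y=f(X)$. Let $V_i(f)$ be the expected minimal value of the penalized criterion in that experiment. Let $\hat f_0$ be the estimator when $X\sim\nu_1$ and $Y=\varepsilon\mathbf 1\{X\in A_0\}$, so that $f^\star=0$. Put $V_0=\E\pen(\hat f_0)$. Each experiment has finitely many possible samples, so these expectations are finite sums.

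\emph{Step 1: the convex hull is cheap.} In experiment $(i,f)$, evaluate the criterion at an independent copy of $\hat f_{i+1,f}$. Since $\nu_i\le2\nu_{i+1}$ and empirical risks are nonnegative,
\[
V_i(f)\le\E\pen(\hat f_{i+1,f})+\E\|\hat f_{i+1,f}-f\|_{\nu_i}^2\le V_{i+1}(f)+2\rho.
\]
In experiment $(I,f)$, use an independent copy of $\hat f_0$. Since $\nu_I\le2\nu_1$ and $\|f\|_{\nu_I}^2\le2^{-I}A^2$,
\[
V_I(f)\le V_0+4\rho+2^{1-I}A^2.
\]
Thus $V_1(f)\le V_0+\Delta$, where $\Delta=(2I+2)\rho+\epsilon^2/40$.

By convexity, the function $\E\hat f_{1,f}$ has penalty at most $V_0+\Delta$, and lies within $\sqrt\rho$ of $f$ in $L^2_{\nu_1}$. Taking convex combinations, we find for each $y\in\conv\Fc$ a function $g_y$ with
\begin{equation}\label{eq:gy}
\pen(g_y)\le V_0+\Delta,\qquad\|g_y-y\|_{\nu_1}^2\le\rho.
\end{equation}

\emph{Step 2: the estimator must fit noise.} Work in the experiment defining $\hat f_0$, with the notation of Lemma~\ref{lem:noise}. As a function of $\sigma$, choose $y\in\conv\Fc$ equal to $\epsilon\sigma/\sqrt{10}$ on $A_0$. Put $g=g_y$. Since $y(x_0)=0$, we have $\|y\|_{\nu_1}^2=\epsilon^2/20$. By (a) and \eqref{eq:gy},
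\[
\E\|g\|_n^2=\E\|g\|_{\nu_1}^2\le\epsilon^2/10+2\rho.
\]
By (b) and (c), $\E\langle\xi,g\rangle_n\ge\epsilon^2/10-\epsilon\sqrt\rho$. For any function $v$ we have $\widehat\Rc_n(v)-\widehat\Rc_n(0)=\|v\|_n^2-2\langle\xi,v\rangle_n$. Hence
\[
\E\big[\widehat\Rc_n(g)-\widehat\Rc_n(0)\big]\le-\frac{\epsilon^2}{10}+2\rho+2\epsilon\sqrt\rho,\qquad
\E\big[\widehat\Rc_n(\hat f_0)-\widehat\Rc_n(0)\big]\ge-2\epsilon\sqrt\rho.
\]
The penalized criterion is no larger at $\hat f_0$ than at $g$. Taking expectations, and using $4\epsilon\sqrt\rho\le\epsilon^2/40+160\rho$, we get
\[
\frac{\epsilon^2}{10}\le4\epsilon\sqrt\rho+2\rho+\Delta\le\frac{\epsilon^2}{20}+(2I+164)\rho.
\]
This is the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:hull}}\label{app:hull}

We may assume that $\delta<1$. Let $I=\lceil\log_2(80n)\rceil$, and let $D$ be the least integer larger than $40(I+82)n\rho$. If the constant in $\delta$ is large enough, then $D\le n$. By Theorem~\ref{thm:fixed} with $A=1$, the class $\Fc$ fills no set of $D$ points.

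Suppose that $\conv\Fc$ shatters a set $A_0$ of $D$ points with margin $\epsilon=\sqrt{D/n}$. This means that there are levels $s_x$ and, for each sign vector $\sigma$, a function $f_\sigma\in\conv\Fc$ with $\sigma_x(f_\sigma(x)-s_x)\ge\epsilon$ on $A_0$. The functions $y_\sigma=(f_\sigma-f_{-\sigma})/2$ belong to $\conv\Fc$ and satisfy $\sigma_xy_\sigma(x)\ge\epsilon$. The support function of their convex hull in $\R^{A_0}$ is therefore at least $\epsilon\|\cdot\|_{\ell^1}$. So $\Fc$ fills $A_0$, a contradiction.

The shattering dimension of $\conv\Fc$ at margin $\epsilon$ is thus less than $D$. By \cite[Theorem 1]{MV}, a class bounded by one has covering number at most $(2/\delta)^{Kv}$ in any $L^2_\nu$, where $v$ is its shattering dimension at margin $c\delta$ and $c>0$ is absolute. Since $D\le K(n\rho+1)\log(2n)$, a large enough constant in $\delta$ ensures both $c\delta\ge\epsilon$ and $KD\log(2/\delta)\le n\delta^2$. \qed

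\subsection{Proof of Theorem~\ref{thm:tuned}}\label{app:tuned}

Since $\epsilon\le A\le1$, we have $\epsilon^2/2\le\eta\le1/2$. For $f\in\Fc_a$, experiment $(a,f)$ has design $\nu_a$ and response
\[
Y=f(X)+\varepsilon\mathbf 1\{X\in A_{3-a}\}.
\]
Let $\rho$ be the largest risk in these finitely many experiments, which we may assume finite.

Put $\hat t=\pen(\hat f)$. A tuned estimator minimizes $\widehat\Rc_n$ on the convex set $\{\pen\le\hat t\}$. In each experiment, choose a quantile $t$ with $\Pb(\hat t\le t)\ge1/40$ and $\Pb(\hat t\ge t)\ge39/40$. Let $t_*$ be the largest of these quantiles. After exchanging the indices if necessary, it belongs to an experiment $(2,f_*)$.

\emph{Step 1: the set $\{\pen\le t_*\}$ is large.} In experiment $(1,f)$, Markov's inequality gives $\|\hat f-f\|_{\nu_1}\le7\sqrt\rho$ with probability at least $48/49$. This event meets $\{\hat t\le t_*\}$. So every $f\in\Fc_1$ lies within $7\sqrt\rho$ of $\{\pen\le t_*\}$ in $L^2_{\nu_1}$, and the same then holds on $\conv\Fc_1$.

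For a sign vector $\sigma$ on $A_1$, let $y_\sigma\in\conv\Fc_1$ equal $\epsilon\sigma$ on $A_1$. It vanishes on $A_2$. Since $\nu_2\le\nu_1/\eta$, there is a function $g_\sigma$ with
\[
\pen(g_\sigma)\le t_*,\qquad\|g_\sigma-y_\sigma\|_{\nu_2}\le\delta:=7\sqrt{\rho/\eta}.
\]

\emph{Step 2: first-order optimality.} Work in experiment $(2,f_*)$, and apply Lemma~\ref{lem:noise} on $A_1$. Put $h=\hat f-f_*$ and $u=g_\sigma-f_*$. On the event $\Omega=\{\hat t\ge t_*\}$, the function $g_\sigma$ is feasible. Therefore $\langle\xi-h,u-h\rangle_n\le0$ on $\Omega$. Since $f_*$ vanishes on $A_1$ and $\langle\xi,y_\sigma\rangle_n=\epsilon U$, we obtain
\begin{equation}\label{eq:firstorder}
\epsilon U\mathbf 1_\Omega\le|\langle\xi,g_\sigma-y_\sigma\rangle_n|+|\langle\xi,h\rangle_n|+|\langle h,u\rangle_n|.
\end{equation}
By (c) and the Cauchy--Schwarz inequality, $\E U\mathbf 1_\Omega\ge\epsilon/\sqrt{10}-\epsilon/\sqrt{40}\ge\epsilon/7$. By (b), the first two terms on the right have expectations at most $\epsilon\delta$ and $\epsilon\sqrt\rho$.

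For the last term, let $n_x$ be the number of observations at $x\in A_1\cup A_2$. Since $n\nu_2(x)\ge\eta/\epsilon^2\ge1/2$, we have $\E n_x^2\le3n^2\nu_2(x)^2$. By (a), $u$ is independent of these counts. Hence
\[
\E|\langle h,u\rangle_n|\le\sqrt\rho\,\Big(\E\sum_x\frac{n_x^2\,u(x)^2}{n^2\nu_2(x)}\Big)^{1/2}\le\sqrt{3\rho}\,\big(\E\|u\|_{\nu_2}^2\big)^{1/2}\le\sqrt{3\rho}\,(\epsilon+\delta+\sqrt\eta A).
\]
Write $\rho=r^2\eta\epsilon^2$. Then $\delta=7r\epsilon$, $\sqrt\rho\le r\epsilon$ and $\sqrt{\rho\eta}\,A=r\epsilon^2/2$. Taking expectations in \eqref{eq:firstorder} and dividing by $\epsilon^2$ gives
\[
\tfrac17\le8r+\sqrt3\,\big(\tfrac32r+7r^2\big)\le11r+13r^2.
\]
This forces $r\ge1/100$. \qed

\subsection{Proof of Theorem~\ref{thm:ttlower}}\label{app:ttlower}

\emph{The targets.} Let $H=2^l$ and $q=2^j$, with $3Hq^2\le n$. Choose a set $E\subset\mathbb F_2^{3j}$ of $q$ points in which no four distinct points sum to zero. A greedy choice works, since $r<q$ chosen points exclude at most $r+\binom r3<q^3$ candidates.

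Let $\chi_z(s)=(-1)^{z\cdot s}$, with $z$ uniform in $\mathbb F_2^{3j}$. For $v\in\R^E$, the sum $\sum_{s\in E}v_s\chi_z(s)$ has second moment $\|v\|_{\ell^2}^2$ and fourth moment at most $3\|v\|_{\ell^2}^4$. By H\"older's inequality,
\begin{equation}\label{eq:khin}
\E_z\Big|\sum_{s\in E}v_s\chi_z(s)\Big|\ge\frac{\|v\|_{\ell^2}}{\sqrt3}\ge\frac{\|v\|_{\ell^1}}{\sqrt{3q}}.
\end{equation}

Write the first $1+l+3j$ binary digits of $x\in[0,1)$ as $(i,b,s)\in\{0,1\}\times\{0,1\}^l\times\mathbb F_2^{3j}$. For $a=1,2$, let $A_a$ consist of the left endpoints of the dyadic cells with $i=a-1$ and $s\in E$. It has $D=Hq$ points. Put $A=\sqrt{3q}\,\epsilon=q\sqrt{3H/n}\le1$. Let $\Fc_a$ consist of zero and the functions
\[
x\mapsto A\,\mathbf 1\{i=a-1\}\,\varsigma(b)\,\chi_z(s),\qquad\varsigma:\{0,1\}^l\to\{\pm1\},\quad z\in\mathbb F_2^{3j}.
\]
For $v\in\R^{A_a}$, optimize over $\varsigma$ and use \eqref{eq:khin}:
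\[
\max_{f\in\Fc_a}\sum_{x\in A_a}v_xf(x)=A\max_z\sum_b\Big|\sum_{s\in E}v_{b,s}\chi_z(s)\Big|\ge\epsilon\|v\|_{\ell^1}.
\]
Thus $\Fc_a$ fills $A_a$.

\emph{Their complexity.} Each target is the product of a tensor in the $l$ digits of $b$ and of functions of single digits. On the linear tree, the leaf ranks are at most two. The interior rank after $r$ digits of $b$ is at most $\min(2^r,2^{l-r})$, and the other interior ranks are at most one. The complexity is therefore at most $K_1(H+j+1)$, for an absolute constant $K_1\ge3$. Also $\log|\Fc_1\cup\Fc_2|\le H+3j+2$.

Let $H$ be the largest power of two not exceeding $C/(2K_1)$. Then $3H\le n$. Since $q\le\sqrt n$, the assumption $C\ge K\log(2n)$ ensures that $H$ exists, that the complexity is at most $C$, and that there are at most $e^{KC}$ targets.

\emph{Part (i).} Let $q$ be the largest power of two not exceeding $\min\{B/128,\sqrt{n/(3H)}\}$. Apply Theorem~\ref{thm:fixed} to $\Fc_1$, with $x_0=1/2$ and $I=j+8$. This is allowed because $80A^2/\epsilon^2=240q$. With $\mu=\nu_1$, all the designs satisfy $\mu/(128q)\le\nu_i\le2\mu$. The worst-case risk is at least $Hq/(40(j+90)n)$, which gives (i).

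\emph{Part (ii).} Let $q$ be the largest power of two not exceeding $\min\{B^2/3,\sqrt{n/(3H)}\}$. Apply Theorem~\ref{thm:tuned}, in which $2\eta=(3q)^{-1/2}\ge1/B$. With $\mu$ uniform on $A_1\cup A_2$, both designs satisfy $2\eta\mu\le\nu_a\le2\mu$. The worst-case risk is at least $10^{-4}H\sqrt q/(2\sqrt3\,n)$, which gives (ii). \qed

\end{document}
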